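# An exact law for the Hölder weak sharpness modulus of tilted functions

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C31, 49K40, 26B25

**Keywords:** Hölder weak sharp minimizer, tilt-stability, random tilt, singular part of the Hessian

**Abstract.** Let $f$ be a proper lower semicontinuous function on a compact subset of an $n$-dimensional normed space, and let $\kappa_q(u)$ be the best constant in the $q$-order weak sharp growth inequality for $f-\langle u,\cdot\rangle$. Zheng and Ng showed that a locally uniform positive lower bound for $\kappa_q$ forces unique minimizers. We determine how often $\kappa_q$ is small in general. If $u$ has a compactly supported Lipschitz density, then $\mathbb P(\kappa_q(u)<\varepsilon)/(2\varepsilon)$ has a limit in $[0,+\infty]$ as $\varepsilon\downarrow0$, for every $q>1$. For $q>2$ the limit is an explicit surface integral over the tilts with several minimizers. For $q=2$ the Cantor part of the derivative of the solution map also contributes. For $q<2$ the limit is the surface integral if that derivative consists only of jumps where the density is positive, and is infinite otherwise. For $q\ge2$ we extend the law to sample-continuous Gaussian tilts on compact subsets of Hilbert space. In finite dimensions we also give decay rates, optimal for $q\ge 2$, that force uniqueness and Hölder tilt-stability.

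## 1. Introduction

Let $X$ be $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$. We identify $X^*$ with $\mathbb R^n$ by the standard inner product, whose norm is written $|\cdot|$. Let $K\subset X$ be compact and let $f:K\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. In the study of a local minimizer $\bar x$, one takes $K=B_X[\bar x,r]$. For a tilt $u\in\mathbb R^n$, put
$$f_u:=f-\langle u,\cdot\rangle,\qquad S(u):=\operatorname*{arg\,min}_K f_u,\qquad g(u):=-\min_K f_u .$$
Extending the weak sharp minima of Burke and Ferris [4], Zheng and Ng [21] considered, for $q\in(1,+\infty)$, the inequality
$$\kappa\, d(x,S(u))^q\le f_u(x)-\min_K f_u .\tag{1.1}$$
They call $\bar x\in S(0)$ a stable $q$-order weak sharp minimizer when a single $\kappa>0$ serves for all small tilts. By [21, Theorem 4.3], this forces $S$ to be single-valued and Hölder continuous of order $1/(q-1)$ near $0$. Thus $\bar x$ is a Hölder tilt-stable minimizer in the sense of [20] (see [15, 9] for $q=2$).

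Consequently, the constant in (1.1) must degenerate near a tilt with several minimizers. To measure the degeneration, we regard the constant as a function of the tilt.

**Definition 1.1.** The *$q$-order weak sharpness modulus* $\kappa_q(u)\in[0,+\infty]$ is the supremum of all $\kappa\ge0$ such that (1.1) holds for every $x\in K$.

We ask the following question. *How large is the set of tilts with $\kappa_q(u)<\varepsilon$, and how much of it is accounted for by nonuniqueness?*

To first order in $\varepsilon$ there is an exact answer, with no further assumption on $f$. For the Euclidean norm and $q>2$, it reads
$$\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{\{\kappa_q<\varepsilon\}}\varphi(u)\,du=\int\varphi(u)\,\big(\operatorname{diam}S(u)\big)^{q-1}\,d\mathcal H^{n-1}(u).\tag{1.2}$$
Here $\varphi\ge0$ is Lipschitz with compact support and $\mathcal H^{n-1}$ is Hausdorff measure. So for $q>2$ nonuniqueness accounts for the whole first order term. For the Euclidean norm and $q=2$,
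$$\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{\{\kappa_2<\varepsilon\}}\varphi(u)\,du=\int\varphi\,d\Delta^sg,\tag{1.3}$$
where $\Delta^sg$ is the singular part of the Laplacian of the convex function $g$. This limit can be positive even when every tilt has a unique minimizer. Theorem 4.1 gives the limit for all $q>1$ and all norms.

The closest earlier results known to us give genericity statements or one-sided bounds. Quadratic growth at almost every tilt follows from Alexandrov's theorem; see Drusvyatskiy and Lewis [8] for convex problems, and [7] for finer conclusions in the semialgebraic case. Upper bounds of order $\varepsilon$ are known for the winner gap in discrete optimization [3] and for the rolling radius of a convex body [18]. Ota [14] recently obtained sharp bounds on the size of the set of near-maximizers of a Gaussian process with drift. In algebraic settings, tails of condition numbers are estimated by volumes of tubes about the ill-posed data [6]. We claim no novelty for bounds of order $\varepsilon$. Our contribution is the existence and the value of the limit for arbitrary $f$, for which the tilts with several minimizers may be dense.

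Formula (1.3) is an analogue of Poltoratski's theorem [16], which recovers the singular part of a measure from the large values of its Cauchy integral. Its proof uses the Lasry–Lions regularization [12] and contact sets of paraboloids, as in elliptic regularity theory [5]. Zhang, Crooks and Orlando [19] used the same regularization to detect singular points of semiconvex functions pointwise.

Section 2 collects the facts we need about convex functions. Section 3 treats $q=2$, and Section 4 treats all other orders. Section 5 extends the law to Gaussian tilts in infinite dimensions. In Section 6 we return to [21] and replace its uniform bound on $\kappa_q$ by bounds on the distribution of $\kappa_q$.

## 2. Preliminaries

We write $\mathcal L^n$ for Lebesgue measure and $U(u,\rho)$ for the open Euclidean ball. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or on the tilt.

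The function $g$ is convex and Lipschitz, and $\partial g(u)=\operatorname{conv}S(u)$. Let $\theta(u)$ be the Euclidean diameter of $S(u)$, and put
$$\Sigma:=\{u:\theta(u)>0\},\qquad J:=\{u\in\Sigma:\partial g(u)\text{ is a segment}\}.$$
Then $\mathcal L^n(\Sigma)=0$, and $S(u)=\{\nabla g(u)\}$ for $u\notin\Sigma$. For $u\in J$, let $x^\pm(u)\in S(u)$ be the endpoints of $\partial g(u)$, labelled in a Borel way, and let $\nu:=(x^+-x^-)/\theta$.

The distributional Hessian $D^2g$ is a Radon measure with positive semidefinite values. We write its Lebesgue decomposition as $D^2g=\nabla^2g\,\mathcal L^n+D^2_sg$. The traces of $D^2g$ and $D_s^2g$ are $\Delta g$ and $\Delta^sg$. The part of $D^2_sg$ outside $J$ is called the Cantor part.

As $\rho\downarrow0$, the maps $\nabla g(u+\rho\,\cdot)$ converge boundedly almost everywhere to the gradient of the support function of $\partial g(u)$. Hence $\Sigma$ and $J$ are the approximate discontinuity set and the jump set of the $BV_{\rm loc}$ map $\nabla g$. The following lemma therefore consists of known results. Part (i) is Alexandrov's theorem [10, 17], part (ii) is the Federer–Vol'pert theorem [2], and part (iii) is Alberti's rank-one theorem [1]. For (iv) and (v), see [2].

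**Lemma 2.1.**

(i) *For almost every $u$, one has $\sup_{x\in\partial g(u+h)}|x-\nabla g(u)-\nabla^2g(u)h|=o(|h|)$.*

(ii) *$\mathcal H^{n-1}(\Sigma\setminus J)=0$. Up to an $\mathcal H^{n-1}$-null set, $J$ is a countable union of Borel sets, each lying in a $C^1$ graph to which $\nu$ is normal on that set. The restriction of $D^2g$ to $\Sigma$ is $\theta\,\nu\otimes\nu\,\mathcal H^{n-1}|_J$.*

(iii) *The field $\nu$ extends to a Borel field of Euclidean unit vectors such that $D^2_sg=\nu\otimes\nu\,\Delta^sg$.*

(iv) *For $|e|=1$ and Borel $\chi\ge0$,*
$$\int_{e^\perp}\sum_{v\in J\cap(y+\mathbb Re)}\chi(v)\,dy=\int_J\chi\,|\langle\nu,e\rangle|\,d\mathcal H^{n-1}.$$

(v) *For $|e|=1$, the measure $\langle D^2g\,e,e\rangle$ is the integral over $y\in e^\perp$ of the second derivatives of the restrictions of $g$ to the lines $y+\mathbb Re$.*

Put
$$\gamma_u(x):=f_u(x)+g(u)\ge0,\qquad E_q(\varepsilon):=\{u:\kappa_q(u)<\varepsilon\}\cup\Sigma .$$
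The set $E_q(\varepsilon)$ differs from $\{\kappa_q<\varepsilon\}$ by a null set, so we may work with it instead.

**Lemma 2.2.** *A tilt $u$ lies outside $E_q(\varepsilon)$ if and only if there is $z\in\mathbb R^n$ such that*
$$\varepsilon\|x-z\|^q\le\gamma_u(x)\qquad\forall x\in K.\tag{2.1}$$
*In that case $S(u)=\{z\}$ and*
$$\varepsilon\|x-z\|^q\le\langle v-u,x-z\rangle\qquad\forall v\in\mathbb R^n,\ \forall x\in S(v).\tag{2.2}$$
*Moreover, $E_q(\varepsilon)$ is open.*

**Proof.** Inequality (2.1) forces every point of $S(u)$ to equal $z$, which gives the equivalence. For $x\in S(v)$,
$$\gamma_u(x)=f_v(x)-f_v(z)+\langle v-u,x-z\rangle\le\langle v-u,x-z\rangle,$$
and (2.2) follows. Finally, (2.1) is preserved under limits in $(u,z)$, and $z$ ranges in the compact set $K$. ∎

## 3. The modulus of order two

**Theorem 3.1.** *There is $C>0$ such that*
$$\mathcal L^n(E_2(\varepsilon)\cap Q)\le C\varepsilon\tag{3.1}$$
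*for all $\varepsilon>0$ and all translates $Q$ of the unit cube. For every continuous $\varphi$ with compact support,*
$$\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{\{\kappa_2<\varepsilon\}}\varphi\,du=\int\varphi\,\|\nu\|^2\,d\Delta^sg.\tag{3.2}$$

**Proof.** In Steps 1–3 the norm is Euclidean. Put $t:=2\varepsilon$ and $E:=E_2(\varepsilon)$.

*Step 1: a regularization that equals $g$ exactly outside $E$.* Define
$$F_t(v):=\max_{x\in K}\Big\{\langle v,x\rangle+\frac t2|x|^2-f(x)\Big\},\qquad L_t(u):=\min_{v\in\mathbb R^n}\Big\{F_t(v)+\frac{|u-v|^2}{2t}\Big\}.$$
The function $F_t$ is convex, and $\partial F_t(v)$ is the convex hull of the set of maximizers in its definition. Its Moreau envelope $L_t$ is convex and has a Lipschitz gradient. If $p(u)$ denotes the minimizing $v$, then
$$p(u)=v\iff u\in v+t\,\partial F_t(v),\qquad \nabla L_t(u)=\frac{u-p(u)}t\in\operatorname{conv}K.\tag{3.3}$$
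The substitution $v=u-tz$ gives
$$L_t(u)=\min_{z\in\mathbb R^n}\max_{x\in K}\Big\{\langle u,x\rangle-f(x)+\frac t2|x-z|^2\Big\}.\tag{3.4}$$
Hence $g\le L_t\le g+Ct$. By Lemma 2.2, $L_t(u)=g(u)$ if and only if $u\notin E$.

*Step 2: the Hessian of $L_t$.* At a point outside $E$, every subgradient of $g$ is a subgradient of $L_t$. Thus $\nabla L_t=\nabla g$ outside $E$. Differentiating at density points and using Lemma 2.1(i), we get
$$\nabla^2L_t=\nabla^2g\quad\text{almost everywhere outside }E.\tag{3.5}$$

Now let $u\in E$, $v:=p(u)$ and $z:=(u-v)/t$. Suppose that $\partial F_t(v)=\{z\}$. Then $x=z$ attains the inner maximum in (3.4), so $L_t(u)=\langle u,z\rangle-f(z)\le g(u)$. This contradicts $u\in E$.

Therefore $v+t\,\partial F_t(v)$ contains a nondegenerate segment with endpoint $u$, and $p$ is constant on this segment by (3.3). If $p$ is differentiable at $u$, its derivative thus has a nontrivial kernel. By (3.3),
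$$1/t\ \text{ is an eigenvalue of }\nabla^2L_t(u)\text{ for almost every }u\in E.\tag{3.6}$$

*Step 3: the other eigenvalues are negligible.* All eigenvalues of $\nabla^2L_t$ are nonnegative. So (3.6) gives, almost everywhere on $E$,
$$\Delta L_t\ge\frac1t,\qquad \det(I+\nabla^2L_t)\ge\frac1t\Big(1+\Delta L_t-\frac1t\Big).$$
The map $u\mapsto u+\nabla L_t(u)$ is Lipschitz and injective, and it sends $Q$ into $Q+\operatorname{conv}K$. By the area formula,
$$\int_{E\cap Q}\Big(1+\Delta L_t-\frac1t\Big)\,du\le t\,\mathcal L^n(Q+\operatorname{conv}K).\tag{3.7}$$
This proves (3.1). For $\varphi\in C_c^\infty(\mathbb R^n)$, (3.5) and (3.7) yield
$$\int L_t\,\Delta\varphi\,du=\int\varphi\,\Delta L_t\,du=\int_{\mathbb R^n\setminus E}\varphi\operatorname{tr}\nabla^2g\,du+\frac1t\int_E\varphi\,du+O(t).$$
As $t\downarrow0$, the left side tends to $\int\varphi\,d\Delta g$. By (3.1), the first term on the right tends to $\int\varphi\operatorname{tr}\nabla^2g\,du$. Hence $t^{-1}\int_E\varphi\,du\to\int\varphi\,d\Delta^sg$. By (3.1), this extends to continuous $\varphi$ with compact support.

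*Step 4: arbitrary norms.* Let $A$ be positive definite. After a linear change of variables, Steps 1–3 apply to the norm $\langle Ax,x\rangle^{1/2}$. By Lemma 2.1(iii), the limit measure for this norm is $\operatorname{tr}(AD_s^2g)=\langle A\nu,\nu\rangle\Delta^sg$.

Let $\mathcal A_-$ and $\mathcal A_+$ be the families of positive definite matrices whose quadratic forms lie below and above $\|\cdot\|^2$, respectively. By Lemma 2.2, the set $E_2(\varepsilon)$ increases with the norm. Hence (3.1) holds for $\|\cdot\|$. Moreover, every local weak\* cluster point $\lambda$ of the measures $(2\varepsilon)^{-1}\mathcal L^n|_{E_2(\varepsilon)}$, as $\varepsilon\downarrow0$, satisfies
$$\langle A_-\nu,\nu\rangle\Delta^sg\le\lambda\le\langle A_+\nu,\nu\rangle\Delta^sg\qquad\forall A_\pm\in\mathcal A_\pm.\tag{3.8}$$

Fix $e$ with $|e|=1$, and choose $e^*$ of dual norm one with $\langle e^*,e\rangle=\|e\|$. For $0<\eta<1$ and all $x$,
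$$(1-\eta)\langle e^*,x\rangle^2+c\eta|x|^2\le\|x\|^2\le(1+\eta)\|e\|^2\langle x,e\rangle^2+\frac C\eta\,|x-\langle x,e\rangle e|^2 .$$
It follows that
$$\sup_{A\in\mathcal A_-}\langle Ae,e\rangle=\|e\|^2=\inf_{A\in\mathcal A_+}\langle Ae,e\rangle.$$
Applying (3.8) to countable dense subsets of $\mathcal A_\pm$, we obtain $\lambda=\|\nu\|^2\Delta^sg$. This proves (3.2). ∎

## 4. The Hölder moduli

For $q>1$, let
$$\sigma_q:=\|\nu\|^q\,\theta^{q-1}\,\mathcal H^{n-1}|_J .$$
Define a Borel measure $\mu_q$ by
$$\mu_q(A):=\begin{cases}\sigma_q(A),&q>2,\\[2pt] \sigma_2(A)+\int_{A\setminus J}\|\nu\|^2\,d\Delta^sg,&q=2,\\[2pt] \sigma_q(A),&q<2\text{ and }\Delta g(A\setminus J)=0,\\[2pt] +\infty,&q<2\text{ and }\Delta g(A\setminus J)>0.\end{cases}$$
By Lemma 2.1(ii), $\mu_2=\|\nu\|^2\Delta^sg$, and $\mu_q\le C\Delta g$ is locally finite for $q\ge2$.

**Theorem 4.1.** *Let $f$ be a proper lower semicontinuous function on a compact subset of $(\mathbb R^n,\|\cdot\|)$, and let $q\in(1,+\infty)$. For every nonnegative Lipschitz function $\varphi$ with compact support,*
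$$\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{\{\kappa_q<\varepsilon\}}\varphi\,du=\int\varphi\,d\mu_q\in[0,+\infty].\tag{4.1}$$

The proof rests on three lemmas, in which $\varphi$ is as in the theorem. The first one gives the contribution of the jumps from below.

**Lemma 4.1.** *One has $\displaystyle\liminf_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{E_q(\varepsilon)}\varphi\,du\ge\int\varphi\,d\sigma_q$.*

**Proof.** Since $\mathcal H^{n-1}|_J$ is $\sigma$-finite, Fubini's theorem on the sphere provides a Euclidean unit vector $e$ with $\langle\nu,e\rangle\ne0$ at $\mathcal H^{n-1}$-almost every point of $J$. Let $v$ be such a point, with $x^\pm$ labelled so that $\langle\nu(v),e\rangle>0$. Put
$$a(v):=\frac{\|x^+-x^-\|^q}{\langle e,x^+-x^-\rangle}=\frac{\|\nu\|^q\theta^{q-1}}{|\langle\nu,e\rangle|},$$
and put $a:=0$ on the rest of $J$.

We claim that, if $0<|s|<a(v)$, then $v+\varepsilon se\in E_q(\varepsilon)$ for all small $\varepsilon$. By symmetry, let $s>0$. Suppose that the claim fails along a sequence $\varepsilon_k\downarrow0$, and write $S(v+\varepsilon_kse)=\{z_k\}$. The cluster points of $(z_k)$ lie in $\partial g(v)$, and $\langle e,z_k\rangle\ge\langle e,x^+\rangle$ by monotonicity of $\partial g$. So $z_k\to x^+$. By (2.2),
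$$\|z_k-x^-\|^q\le s\langle e,z_k-x^-\rangle .$$
In the limit $a(v)\le s$, a contradiction.

Fix a line $y+\mathbb Re$. Apply the claim and Fatou's lemma near finitely many points of $J$ on this line, and then take the supremum over such finite sets. This gives
$$\liminf_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{E_q(\varepsilon)\cap(y+\mathbb Re)}\varphi\,d\mathcal H^1\ge\sum_{v\in J\cap(y+\mathbb Re)}\varphi(v)a(v).$$
Now integrate over $y\in e^\perp$, using Fatou's lemma and Lemma 2.1(iv). ∎

For $u\in E_q(\varepsilon)\setminus\Sigma$, there is $x\in K$ with
$$\gamma_u(x)<\varepsilon\|w\|^q,\qquad\text{where }w:=x-\nabla g(u).$$
We call such an $x$ a *witness* for $u$, and we call $\rho:=2\varepsilon\|w\|^q/|w|$ its *radius*. There is a constant $R$ such that
$$0<\rho\le C\varepsilon|w|^{q-1}\le R\varepsilon.\tag{4.2}$$
Let $\theta_\varepsilon(v)$ be the Euclidean diameter of the union of the sets $\partial g(v')$ over $|v'-v|\le3R\varepsilon$. These functions are upper semicontinuous and uniformly bounded, and $\theta_\varepsilon\downarrow\theta$ as $\varepsilon\downarrow0$. Set
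$$m_\varepsilon:=\theta_\varepsilon^{\,q-2}\Delta g\quad\text{if }q>2,\qquad m_\varepsilon:=\mu_q\quad\text{if }1<q<2 .$$

**Lemma 4.2.** *Let $q\ne2$. If $u\in E_q(\varepsilon)\setminus\Sigma$ has a witness of radius $\rho$, then*
$$\rho^n\le C\varepsilon\,m_\varepsilon(U(u,2\rho)).$$

**Proof.** Write $U:=U(u,2\rho)$. By (4.2), it suffices to prove
$$m_\varepsilon(U)\ge c\rho^{n-1}|w|^{q-1}.\tag{4.3}$$
The convex function $G(h):=g(u+h)-g(u)-\langle\nabla g(u),h\rangle$ is nonnegative and vanishes at $0$. It also satisfies $G(h)\ge\langle w,h\rangle-\gamma_u(x)$. Hence
$$M:=\max_{|h|\le\rho}G(h)\ge\rho|w|/2 .$$
The maximum is attained at a point $\rho e$ with $|e|=1$. Every subgradient of $G$ at this point is normal to the ball, and hence parallel to $e$. Therefore, for $y\perp e$ with $|y|\le\rho/4$,
$$G(y+\rho e)\ge M,\qquad G(y)\le M/4,\qquad G(y-\rho e)\ge0 .$$
Let $\lambda_y$ be the second derivative of $t\mapsto g(u+y+te)$, as a measure. For these $y$,
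$$\lambda_y((-\rho,\rho))\ge\frac{G(y+\rho e)+G(y-\rho e)-2G(y)}\rho\ge\frac{|w|}4.\tag{4.4}$$
All the segments involved lie in $U$.

Let $q>2$. By (4.4) and Lemma 2.1(v), $\Delta g(U)\ge c\rho^{n-1}|w|$. By (4.4) with $y=0$ and by (4.2), $\theta_\varepsilon\ge|w|/4$ on $U$. This gives (4.3).

Let $q<2$. We may assume that $\Delta g(U\setminus J)=0$, since otherwise $m_\varepsilon(U)=+\infty$. By Lemma 2.1(ii) and (iv), almost every line parallel to $e$ meets $J$ in a countable set. By Lemma 2.1(v), for almost every $y$ as above, $\lambda_y|_{(-\rho,\rho)}$ is carried by that set. Its atom at a point $v$ is at most $\theta(v)$. Since $s\mapsto s^{q-1}$ is subadditive, (4.4) gives
$$\sum_{v\in J\cap U\cap(u+y+\mathbb Re)}\theta(v)^{q-1}\ge(|w|/4)^{q-1}.$$
Integrating in $y$ and using Lemma 2.1(iv), we obtain (4.3). ∎

**Lemma 4.3.** *Let $\Gamma\subset J$ be a compact subset of a $C^1$ graph. Suppose that, on $\Gamma$, the field $\nu$ is normal to the graph and the maps $x^\pm$ are continuous. Let $A_\varepsilon(\Gamma)$ be the set of $u\in E_q(\varepsilon)\setminus\Sigma$ having a witness whose radius $\rho$ satisfies $U(u,2\rho)\cap\Gamma\neq\emptyset$. Then*
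$$\limsup_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{A_\varepsilon(\Gamma)}\varphi\,du\le\int_\Gamma\varphi\,d\sigma_q .$$

**Proof.** The set $A_\varepsilon(\Gamma)$ is relatively open in $\mathbb R^n\setminus\Sigma$, and hence measurable. In suitable orthonormal coordinates the graph is $\{(y,b(y))\}$. Put $W:=(1+|\nabla b|^2)^{1/2}$, and substitute
$$u=(y,\,b(y)+\varepsilon s),\qquad du=\varepsilon\,dy\,ds .$$
By (4.2), the pairs $(y,s)$ corresponding to $A_\varepsilon(\Gamma)$ stay in a fixed bounded set for $\varepsilon\le1$.

Fix $(y,s)$, and suppose that $u_k:=(y,b(y)+\varepsilon_ks)\in A_{\varepsilon_k}(\Gamma)$ for some sequence $\varepsilon_k\downarrow0$. We claim that $v:=(y,b(y))\in\Gamma$ and
$$|s|\le W(y)\,\|\nu(v)\|^q\,\theta(v)^{q-1}.\tag{4.5}$$
Since $d\mathcal H^{n-1}=W\,dy$ on the graph, the lemma follows from this claim and the reverse Fatou lemma.

Choose witnesses $x_k$ of radii $\rho_k$ and points $v_k\in\Gamma$ with $|u_k-v_k|<2\rho_k$. Then $v_k\to v$, so $v\in\Gamma$. After passing to a subsequence,
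$$h_k:=\frac{u_k-v_k}{\varepsilon_k}\to h,\qquad x_k\to x,\qquad z_k:=\nabla g(u_k)\to z .$$
Lower semicontinuity of $f$ gives $x,z\in S(v)$. The limit of $(v-v_k)/\varepsilon_k$ is tangent to the graph at $v$. Hence $|\langle h,\nu(v)\rangle|=|s|/W(y)$.

If $x=z$, then $\rho_k/\varepsilon_k\to0$ by (4.2), because $q>1$. So $h=0$ and $s=0$.

Suppose that $x\neq z$. For $a_k\in\partial g(v_k)$ and $x'\in K$, the subgradient inequality gives
$$\gamma_{u_k}(x')\ge\gamma_{v_k}(x')+\langle u_k-v_k,a_k-x'\rangle\ge\varepsilon_k\langle h_k,a_k-x'\rangle .$$
By continuity of $x^\pm$ on $\Gamma$, we can make $a_k$ converge to any prescribed point of $\partial g(v)$. Taking $a_k\to z$ and $x'=x_k$ yields $\langle h,z-x\rangle\le\|z-x\|^q$. Taking $a_k\to x$ and $x'=z_k$ yields $\langle h,z-x\rangle\ge0$. Now $z-x=\tau\nu(v)$ with $0<|\tau|\le\theta(v)$, so
$$|\langle h,\nu(v)\rangle|\le|\tau|^{q-1}\|\nu(v)\|^q\le\theta(v)^{q-1}\|\nu(v)\|^q .$$
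This proves (4.5). ∎

**Proof of Theorem 4.1.** By Theorem 3.1, we may assume that $q\neq2$. We may also assume that $\varphi\not\equiv0$.

*Step 1: the upper bound.* Suppose that $\int\varphi\,d\mu_q<+\infty$, and let $\eta>0$. By Lemma 2.1(ii) and Lusin's theorem, there are disjoint compact sets $\Gamma_1,\dots,\Gamma_N$ as in Lemma 4.3 whose union $\Gamma$ satisfies $\int_{J\setminus\Gamma}\varphi\,d\sigma_q<\eta$. Then
$$\limsup_{\varepsilon\downarrow0}\int_{\mathbb R^n\setminus\Gamma}\varphi\,dm_\varepsilon\le C\eta,\tag{4.6}$$
with $C$ independent of $\eta$. For $q<2$, this holds because $\varphi\mu_q=\varphi\sigma_q$. For $q>2$, it follows from dominated convergence and the identity $\theta^{q-2}\Delta g=\theta^{q-1}\mathcal H^{n-1}|_J$.

Put $c_0:=20R\operatorname{Lip}(\varphi)$. First,
$$\int_{\{\varphi<c_0\varepsilon\}}\varphi\,du\le c_0\varepsilon\,\mathcal L^n(\{0<\varphi<c_0\varepsilon\})=o(\varepsilon).\tag{4.7}$$
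Let $Z_\varepsilon$ consist of the points of $E_q(\varepsilon)\cap\{\varphi\ge c_0\varepsilon\}$ that lie neither in $\Sigma$ nor in any $A_\varepsilon(\Gamma_i)$. Each $u\in Z_\varepsilon$ has a witness whose ball $U(u,2\rho)$ misses $\Gamma$. By Vitali's covering lemma, there are disjoint balls $U(u_j,2\rho_j)$ of this kind such that the balls $U(u_j,10\rho_j)$ cover $Z_\varepsilon$. By (4.2) and the choice of $c_0$, we have $|\varphi-\varphi(u_j)|\le\varphi(u_j)/2$ on $U(u_j,10\rho_j)$. So Lemma 4.2 gives
$$\int_{Z_\varepsilon}\varphi\,du\le C\sum_j\varphi(u_j)\rho_j^n\le C\varepsilon\int_{\mathbb R^n\setminus\Gamma}\varphi\,dm_\varepsilon .$$
Combining this with (4.6), (4.7) and Lemma 4.3, we obtain
$$\limsup_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{E_q(\varepsilon)}\varphi\,du\le\int\varphi\,d\sigma_q+C\eta .$$

Together with Lemma 4.1, this proves (4.1), except when $q<2$ and $\int_{\mathbb R^n\setminus J}\varphi\,d\Delta g>0$. In that case we must show that the limit is $+\infty$, and one of the next two steps applies.

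*Step 2: $q<2$ and $\int\varphi\operatorname{tr}\nabla^2g\,du>0$.* Let $u\notin E_q(\varepsilon)$. Since $1/(q-1)>1$, inequality (2.2) gives $|x-\nabla g(u)|=o(|v-u|)$ for $x\in S(v)$. By Lemma 2.1(i), $\nabla^2g=0$ almost everywhere outside $E_q(\varepsilon)$. Thus
$$\int_{E_q(\varepsilon)}\varphi\,du\ge\int_{\{\nabla^2g\ne0\}}\varphi\,du>0\qquad\forall\varepsilon>0,$$
and the limit is $+\infty$.

*Step 3: $q<2$ and $\int_{\mathbb R^n\setminus J}\varphi\,d\mu_2>0$.* For $\delta>0$ and $s\ge0$, we have $\delta^{q-2}s^2\le\max\{s^q,\delta^{q-3}s^3\}$. Applied to witnesses, this gives
$$E_2(\delta^{q-2}\varepsilon)\subset E_q(\varepsilon)\cup E_3(\delta^{q-3}\varepsilon).$$
The theorem is already proved for the orders $2$ and $3$. Hence, for every Lipschitz $\psi$ with $0\le\psi\le\varphi$,
$$\liminf_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_{E_q(\varepsilon)}\varphi\,du\ge\delta^{q-2}\int\psi\,d\mu_2-\delta^{q-3}\int\psi\,d\mu_3 .$$
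Let $\psi$ tend to $\varphi1_{\mathbb R^n\setminus J}$ in $L^1(\mu_2+\mu_3)$. As $\mu_3$ is carried by $J$, the right side tends to $\delta^{q-2}\int_{\mathbb R^n\setminus J}\varphi\,d\mu_2$. Letting $\delta\downarrow0$ shows that the limit is $+\infty$. ∎

## 5. Gaussian tilts

In this section $q\ge2$, the norm is Euclidean, and $D>0$ is an upper bound for the diameter of $K$. Let $\xi_1,\xi_2,\dots$ be independent standard normal variables, and let $N_n$ be the standard normal density on $\mathbb R^n$.

**Lemma 5.1.** *Let $K\subset\mathbb R^n$ and $\xi=(\xi_1,\dots,\xi_n)$. Then (4.1) holds for $\varphi=N_n$, and*
$$\mathbb P(\xi\in E_q(\varepsilon))\le2\varepsilon D^{q-2}\,\mathbb E\max_{x\in K}\langle\xi,x\rangle\qquad\forall\varepsilon>0.\tag{5.1}$$

**Proof.** We have $E_q(\varepsilon)\subset E_2(D^{q-2}\varepsilon)$. By (3.1), the measures $(2\varepsilon)^{-1}\mathcal L^n|_{E_q(\varepsilon)}$ are uniformly bounded on unit cubes, and so is their limit $\mu_q$. Hence (4.1) extends to $N_n$ by truncation.

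Put $t:=2D^{q-2}\varepsilon$. By (3.6) and Gaussian integration by parts,
$$\mathbb P(\xi\in E_2(t/2))\le t\,\mathbb E\Delta L_t(\xi)=t\,\mathbb E\langle\xi,\nabla L_t(\xi)\rangle .$$
Since $\nabla L_t\in\operatorname{conv}K$, this gives (5.1). ∎

Now let $K$ be a compact subset of $\ell^2$ such that
$$\langle\xi,x\rangle:=\sum_{i}\xi_ix_i\quad\text{converges uniformly on }K\text{ almost surely.}\tag{5.2}$$
This is the standard representation of a sample-continuous centered Gaussian process on a set that is compact in its covariance metric. The series then converges in $L^1$ with values in $C(K)$ (see [13]), so
$$w_n:=\mathbb E\max_{x\in K}\Big|\sum_{i>n}\xi_ix_i\Big|$$
is finite for $n\ge0$ and tends to $0$.

We define $S(\xi)$, $\gamma_\xi$, $\theta(\xi)$ and $\kappa_q(\xi)$ as before. Let $P_I$ be the projection onto the coordinates in $I\subset\mathbb N$, and put $\theta^{(i)}(\xi):=\operatorname{diam}P_{\{i\}}S(\xi)$. Let $\xi^{i,t}$ be the sequence $\xi$ with its $i$th term replaced by $t$. The $i$th coordinate of a minimizer for the tilt $\xi^{i,t}$ is nondecreasing in $t$. So it is almost surely differentiable at $t=\xi_i$, and we denote its derivative by $\partial_iz_i(\xi)$.

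**Theorem 5.1.** *Let $K\subset\ell^2$ be a compact set satisfying (5.2), let $f$ be proper and lower semicontinuous on $K$, and let $q\ge2$. Then $S(\xi)$ is almost surely a singleton $\{z(\xi)\}$, and the limit*
$$c_q:=\lim_{\varepsilon\downarrow0}\frac{\mathbb P(\kappa_q(\xi)<\varepsilon)}{2\varepsilon}$$
*exists and is finite. It is given by*
$$c_2=\mathbb E\langle\xi,z(\xi)\rangle-\sum_i\mathbb E\,\partial_iz_i(\xi),\tag{5.3}$$
$$c_q=\sum_i\mathbb E\sum_{t\in\mathbb R}N_1(t)\,\theta(\xi^{i,t})^{q-2}\,\theta^{(i)}(\xi^{i,t})\qquad(q>2).\tag{5.4}$$

**Proof.** For $I\subset\mathbb N$, put
$$k_I:=\inf\Big\{\frac{\gamma_\xi(x)}{|P_I(x-z)|^q}:\ x\in K,\ z\in S(\xi),\ P_Ix\ne P_Iz\Big\}.$$
As in Lemma 2.2, the condition $k_I\ge\varepsilon$ is closed with respect to $\langle\xi,\cdot\rangle\in C(K)$. So $k_I$ is measurable.

For finite $I$, condition on $(\xi_i)_{i\notin I}$ and define
$$\hat f(y):=\min\Big\{f(x)-\sum_{i\notin I}\xi_ix_i:\ x\in K,\ P_Ix=y\Big\}.$$
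This function is proper and lower semicontinuous on $P_IK$. Its solution set for the tilt $P_I\xi$ is $P_IS(\xi)$. Moreover, $k_I<\varepsilon$ exactly when $P_I\xi$ belongs to the set $E_q(\varepsilon)$ of $\hat f$.

Apply (5.1) and Jensen's inequality with $I=\{n+1,\dots,m\}$, and let $m\to\infty$. Since $k_I$ decreases to $k_{\{i>n\}}$, we get
$$\mathbb P(k_{\{i>n\}}<\varepsilon)\le2\varepsilon D^{q-2}w_n.\tag{5.5}$$
With $n=0$, this shows that almost surely $S(\xi)$ is a singleton and $\kappa_q(\xi)=k_{\mathbb N}$.

Next take $I=\{1,\dots,n\}$. By Lemma 5.1 and dominated convergence, the limit
$$c_{q,n}:=\lim_{\varepsilon\downarrow0}\frac{\mathbb P(k_{\{i\le n\}}<\varepsilon)}{2\varepsilon}$$
exists and is at most $D^{q-2}w_0$. It equals the expectation of $\int N_n\,d\mu_q$, computed for $\hat f$.

For $q=2$, we write $\Delta^sg=\Delta g-\operatorname{tr}\nabla^2g\,\mathcal L^n$ and integrate by parts in the first term. This gives
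$$c_{2,n}=\sum_{i\le n}\mathbb E\big[\xi_iz_i(\xi)-\partial_iz_i(\xi)\big].$$
For $q>2$, we write $\theta^{q-1}=\sum_{i\le n}\theta^{q-2}(\theta|\nu_i|)\,|\nu_i|$ on the jump set of $\hat f$ and use Lemma 2.1(ii) and (iv). This gives
$$c_{q,n}=\sum_{i\le n}\mathbb E\sum_{t\in\mathbb R}N_1(t)\big(\operatorname{diam}P_IS(\xi^{i,t})\big)^{q-2}\theta^{(i)}(\xi^{i,t}).$$
By monotone convergence and $w_n\to0$, the numbers $c_{q,n}$ converge to the right side of (5.3) or (5.4).

Finally, for $0<\eta<1$, the triangle inequality yields
$$\{k_{\{i\le n\}}<\varepsilon\}\subset\{k_{\mathbb N}<\varepsilon\}\subset\{k_{\{i\le n\}}<(1-\eta)^{-q}\varepsilon\}\cup\{k_{\{i>n\}}<\eta^{-q}\varepsilon\}.$$
By (5.5), the lower and upper limits of $\mathbb P(\kappa_q(\xi)<\varepsilon)/(2\varepsilon)$ therefore lie between $c_{q,n}$ and $(1-\eta)^{-q}c_{q,n}+\eta^{-q}D^{q-2}w_n$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎

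**Remark.** The right side of (5.3) is the amount by which Stein's identity fails for the minimizer. Hansen and Sokol [11] represented this defect by a singular measure for least squares estimators in $\mathbb R^n$. Theorem 5.1 identifies it with the slope at $0$ of the distribution function of $2\kappa_2$.

**Remark.** The covariance metric cannot in general be replaced by a stronger norm. On the unit ball of $\ell^2$, take $f(x)=\sum x_i^2/i$ and the Gaussian tilt $u=(\xi_i/i^2)$. With positive probability, the point $z=(\xi_i/(2i))$ lies in the open ball, and it is then the unique minimizer. Since $\gamma_u(z+se_i)=s^2/i$, the modulus for the norm of $\ell^2$ vanishes on that event, for every $q$.

## 6. Uniqueness and Hölder tilt-stability

We return to the finite-dimensional setting of Section 1. Let $\Omega\subset\mathbb R^n$ be open.

**Corollary 6.1.** *One has $\mathcal L^n(\{\kappa_q<\varepsilon\}\cap T)=o(\varepsilon)$ for every compact $T\subset\Omega$ if and only if*

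(i) *for $q>2$: $\mathcal H^{n-1}$-almost every tilt in $\Omega$ has a unique minimizer;*

(ii) *for $q=2$: the almost everywhere single-valued map $S$ belongs to $W^{1,1}_{\rm loc}(\Omega)$;*

(iii) *for $1<q<2$: $S$ is single-valued and locally constant on $\Omega$.*

**Proof.** By Theorem 4.1, the condition means that $\mu_q(\Omega)=0$. In the three cases, this says that $\mathcal H^{n-1}|_\Sigma$, $D^2_sg$ and $D^2g$, respectively, vanish on $\Omega$. ∎

Faster decay gives conclusions at every tilt. In the next result, the limiting case $s=\infty$ corresponds to the uniform bound assumed in [21].

**Proposition 6.1.** *Let $q>1$ and $V(\varepsilon):=\mathcal L^n(\{\kappa_q<\varepsilon\}\cap\Omega)$.*

(i) *If $\liminf_{\varepsilon\downarrow0}\varepsilon^{-n}V(\varepsilon)=0$, then $S$ is single-valued on $\Omega$.*

(ii) *If $V(\varepsilon)=O(\varepsilon^s)$ as $\varepsilon\downarrow0$ for some $s>n$, then $S$ is single-valued and locally Hölder continuous on $\Omega$ of order*
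$$p=\frac{1-n/s}{q-1}.$$
*If moreover $K=B_X[\bar x,r]$, $0\in\Omega$ and $\bar x\in S(0)$, then $\bar x$ is a tilt-stable $p$-order minimizer of $f$.*

**Proof.** By (2.2), for $u\notin E_q(\varepsilon)$ and every $v$,
$$|x-\nabla g(u)|^{q-1}\le C|v-u|/\varepsilon\qquad\forall x\in S(v).\tag{6.1}$$
If $v\in\Omega$ and $\theta(v)>0$, it follows that $U(v,c\,\theta(v)^{q-1}\varepsilon)\subset E_q(\varepsilon)$. This proves (i).

For (ii), $S$ is single-valued by (i). Let $v_1,v_2$ lie in a fixed compact subset of $\Omega$, with $\rho:=|v_1-v_2|>0$ small. Put $\varepsilon:=c\rho^{n/s}$, with $c$ so small that $V(\varepsilon)<\mathcal L^n(U(v_1,\rho))$. Then there is $u\in U(v_1,\rho)\setminus E_q(\varepsilon)$. Applying (6.1) to $v_1$ and $v_2$ gives
$$|\nabla g(v_1)-\nabla g(v_2)|\le C(\rho/\varepsilon)^{1/(q-1)}\le C\rho^p .$$
The last assertion is now the definition of a tilt-stable $p$-order minimizer. ∎

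For $q\ge2$, neither part of Proposition 6.1 can be improved. Let $K$ be the Euclidean unit ball and $\Omega=U(0,1)$.

If $f=0$, then $\kappa_q(u)=2^{1-q}|u|$ for $u\ne0$. So $V(\varepsilon)=O(\varepsilon^n)$, while $S(0)=K$.

If $f(x)=|x|^m$ with $m>q$, then the minimizer $z$ of $f_u$ satisfies $|z|=(|u|/m)^{1/(m-1)}$, and
$$\gamma_u(x)\ge c\,(|z|+|x-z|)^{m-2}|x-z|^2\ge c\,|z|^{m-q}|x-z|^q .$$
Hence $V(\varepsilon)=O(\varepsilon^s)$ with $s=n(m-1)/(m-q)$, and every $s>n$ arises in this way. The corresponding exponent $p=1/(m-1)$ is the exact Hölder order of $S$ at $0$.

Our last example shows that the three regimes of Theorem 4.1 are distinct, even when minimizers are always unique. Let $g$ be a primitive of the Cantor function, the latter being extended by $0$ and $1$ outside $[0,1]$. Let $f$ be the convex conjugate of $g$, on $K=[0,1]$. Then $\Sigma=\emptyset$, and $g''$ is a singular probability measure.

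By (3.5) and (3.6), $L_t''=t^{-1}1_{E_2(t/2)}$ almost everywhere. Since $L_t-g$ is bounded, $L_t'$ increases from $0$ to $1$. Therefore
$$\mathcal L^1(\{\kappa_2<\varepsilon\})=2\varepsilon\qquad\forall\varepsilon>0 .$$
On the other hand, Theorem 4.1 shows that $\varepsilon^{-1}\mathcal L^1(\{\kappa_q<\varepsilon\}\cap[-1,2])$ tends to $0$ for every $q>2$ and to $+\infty$ for every $q\in(1,2)$.
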